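\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vpw}{\mathrm{V}^{\mathrm{pw}}}
\newcommand{\Vna}{\mathrm{V}^{\mathrm{na}}}
\newcommand{\SwC}{\mathrm{SwC}_H^N}
\newcommand{\CRO}{\mathrm{CRO}_H}

\title{The sample complexity of path sampling for multistage robust convex
optimization with discrete uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scenario-with-certificates method approximates an $H$-stage robust convex
program by drawing independent paths of the uncertainty and forcing paths with a
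common history to share their decisions. We study how many paths it needs when
the first $H-2$ observations take finitely many values, with arbitrary
dependence. The requirement is that, with confidence $1-\beta$, the first-stage
solution extends to a nonanticipative policy that fails with probability at most
$\epsilon$. Suppose that $\epsilon\le1/8$, $\beta\le1/2$, and the numbers of
values are large compared with the stage dimensions, the horizon and
$\ln(1/\beta)$. Then an explicit product formula gives the worst-case sample
complexity up to absolute constants, and no method that sees the problem only
along the sampled paths does better. With five stages, scalar decisions, $q$
values per stage and fixed $\beta$, the order is $q^{17/8}/\epsilon$, whereas
classical scenario theory gives $q^3/\epsilon$. We also show that the
stage-independent bound originally stated for the method can fail when sampled
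histories coincide, even for a weaker, pathwise notion of violation.

\medskip\noindent\textbf{Keywords} multistage robust optimization $\cdot$
scenario with certificates $\cdot$ nonanticipativity $\cdot$ sample complexity
$\cdot$ minimax lower bounds
\end{abstract}

\section{Introduction}

In a multistage robust program, decisions alternate with observations of
uncertain data, and each decision may depend only on what has already been
observed. Such programs are intractable in general \cite{BGGN}. For static
convex programs, a standard remedy is to enforce only $N$ randomly drawn
constraints. With $n$ variables, $N=O((n+\ln(1/\beta))/\epsilon)$ samples give,
with confidence $1-\beta$, a solution whose violation probability is at most
$\epsilon$ \cite{CC,CG,ATLR}. This result carries over to multistage programs
through decision rules \cite{VKR}, but $n$ then counts all the coefficients of
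the rules.

Maggioni, Bertocchi, Dabbene and Tempo \cite{MBDT} proposed to avoid decision
rules by means of the \emph{scenario with certificates} approach of \cite{FDTZS}.
They draw $N$ independent paths and give each path its own recourse variables.
The variables of two paths are tied for as long as their histories coincide
\cite[Remark~1]{MBDT}. For this method they state a sample size that depends on
neither the number of stages nor the recourse dimensions. Nonanticipativity thus
enters only through coincidences among sampled histories. Their five-stage
inventory experiment shows the effect: an optimality gap of about $21\%$ remains
at the largest sample size, and it drops to about $15\%$ when demands are
restricted to integers in order to produce coincidences. This raises the
question of how many paths are needed before the coincidences are enough.

The best answer we know of comes from treating the decision at every node of the
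full scenario tree as a design variable and applying \cite{CG}. The resulting
sample size is proportional to the number of variables in the tree. Later work
has changed the sampling scheme or restricted the constraints. Maggioni, Dabbene
and Pflug \cite{MDP} prove a violation bound and convergence of the optimal value
for trees built from stagewise samples of a product uncertainty set. Liu
\cite{Liu} bounds the stagewise infeasibility of multistage sample average
approximations with chain-constrained domains. These results do not address
independent paths.

In this paper we answer the question. Let $n_t$ be the dimension of the decision
at stage $t$, and let the $t$-th observation take at most $q_t$ values for
$t\le H-2$. Put
\begin{equation}\label{eq:k}
k_1=n_1+1+\ln\frac1\beta,\qquad k_t=n_t+1\quad(t\ge2),\qquad
K_t=\prod_{s=t}^{H-1}(n_s+1),\qquad K_H=1,
\end{equation}
and define the \emph{effective dimension}
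\begin{equation}\label{eq:Delta}
\Delta:=k_{H-1}\prod_{t=1}^{H-2}q_t^{\,1-1/K_{t+1}}\;k_t^{\,1/K_{t+1}}.
\end{equation}
We prove the following for $H\ge3$.
\begin{itemize}
\item If $q_t\ge2k_t$ for all $t\le H-2$, then $O(\Delta/\epsilon)$ paths
suffice. With confidence $1-\beta$, the sampled first-stage solution extends to
a nonanticipative policy that fails with probability at most $\epsilon$
(Theorem~\ref{thm:upper}). The constant is absolute and the joint law is
arbitrary. Up to a constant, this improves on counting variables by the factor
$\prod_t(q_t/k_t)^{1/K_{t+1}}$.
\item If $\sum_t k_t/q_t\le1/2$, $\epsilon\le1/8$ and $\beta\le1/2$, then every
method that sees the problem only along independent paths needs more than
$\Delta/(120\epsilon)$ of them in the worst case (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:tight}). For the method of \cite{MBDT}, with fixed $H$ and
small $\epsilon$, the order $\Delta/\epsilon$ is already needed on a single-item
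inventory problem (Proposition~\ref{prop:inv}).
\item With the ties imposed, the stage-independent bound of \cite{MBDT} is false
in general, even if the recourse on a new path may anticipate that path. In the
worst case and for small $\epsilon$, the dimension $n_1+1$ must be replaced by a
number of order $K_1$, which is exponential in $H$ (Theorem~\ref{thm:pw}).
\end{itemize}

The closest technique we know is in the work of Aliakbarpour et al.\ \cite{ABBSSU}
on metalearning; see also \cite{AHMS}. They learn a representation shared by many
tasks from too few samples to learn any single task, a setting that resembles our
case $H=3$. We borrow their argument that a small certificate of infeasibility
survives subsampling, which is related to the fractional Helly theorem \cite{KL}.
Our other thinning argument is of the type introduced in \cite{CS,CF}. What is
added here is an inequality that can be iterated along a tree with arbitrary
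probabilities, with no factor $\ln(1/\epsilon)$ and a bounded total loss over
all stages. The hard instances for Theorem~\ref{thm:lower} are a real-valued
version of Shamir's secret sharing \cite{Shamir}, composed along a tree as in
\cite{BL}.

Section~\ref{sec:form} sets up the problem and states the sample size guarantees.
Section~\ref{sec:lower} proves the lower bound for arbitrary path sampling
methods, and Section~\ref{sec:inv} treats the inventory problem.
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}

\subsection{Notation}

Throughout, $H\ge3$. A \emph{path} is a vector $\xxi=(\xi^1,\dots,\xi^{H-1})$ in
$\Xi=\Xi^1\times\dots\times\Xi^{H-1}$, and $\xxi^t=(\xi^1,\dots,\xi^t)$. For
$t\le H-2$ the set $\Xi^t$ has at most $q_t$ elements, and we write
$Q=q_1\cdots q_{H-2}$. The set $\Xi^{H-1}$ is any Borel subset of a Euclidean
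space. The law of $\xxi$ is arbitrary.

For $1\le t\le H-1$, a \emph{node of stage $t$} is a history
$v\in\Xi^1\times\dots\times\Xi^{t-1}$. The \emph{root} is the empty history. A
path \emph{passes through} $v$ if $\xxi^{t-1}=v$. For $t\le H-2$, the
\emph{children} of $v$ are the nodes $(v,\xi^t)$.

The decision $x^t$ lies in a nonempty compact convex set $X^t\subset\R^{n_t}$,
where $n_t\ge1$ and $t=1,\dots,H$. We use the quantities in \eqref{eq:k} and
\eqref{eq:Delta}, and the binomial tail
$B(N,\epsilon,d)=\sum_{j=0}^{d-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}$.

\subsection{The sampled problem and its violation probabilities}

Let $f(x,\xxi)$ and $g(x,\xxi)$ be bounded, measurable in $\xxi$, and continuous
and jointly convex in $x=(x^1,\dots,x^H)$. The multistage robust convex program is
\begin{align*}
\CRO:=\inf\ &\gamma\\
\text{s.t. }&f\big(x^1,x^2(\xxi^1),\dots,x^H(\xxi^{H-1}),\xxi\big)\le\gamma
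\quad\forall\xxi\in\Xi,\\
&g\big(x^1,x^2(\xxi^1),\dots,x^H(\xxi^{H-1}),\xxi\big)\le0
\quad\forall\xxi\in\Xi.
\end{align*}
Given independent paths $\xxi_1,\dots,\xxi_N$ with the law of $\xxi$, the scenario
with certificates problem of \cite{MBDT} is
\begin{align}
\SwC:=\min\ &\gamma\notag\\
\text{s.t. }&f(x^1,x_i^2,\dots,x_i^H,\xxi_i)\le\gamma,\quad
g(x^1,x_i^2,\dots,x_i^H,\xxi_i)\le0,\quad i=1,\dots,N,\notag\\
&x_i^t=x_j^t\quad\text{whenever }\xxi_i^{t-1}=\xxi_j^{t-1}.\label{eq:ties}
\end{align}
It is a relaxation, so $\SwC\le\CRO$.

It is convenient to eliminate the last decision. Let $\Gamma$ be a compact
interval containing the range of $f$. Put $y^1=(\gamma,x^1)\in Y^1:=\Gamma\times
X^1$, and $y^t=x^t\in Y^t:=X^t$ for $2\le t\le H-1$. Each path defines the compact
convex set
\[
\mathcal C(\xxi)=\{(y^1,\dots,y^{H-1}):\ f(x,\xxi)\le\gamma\text{ and }
g(x,\xxi)\le0\text{ for some }x^H\in X^H\}.
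\]
A \emph{policy} assigns a point of $Y^t$ to each node of stage $t$, for all
$t\le H-1$. It \emph{satisfies} $\xxi$ if its values along $\xxi$ form a point of
$\mathcal C(\xxi)$, and it \emph{fails} on $\xxi$ otherwise. Thus $\SwC$
minimizes $\gamma$ over the policies that satisfy all sampled paths.

We write $\hat y_N=(\hat\gamma_N,\hat x_N^1)$ for the lexicographically smallest
optimal value of $y^1$. If the sampled problem is infeasible, events concerning
$\hat y_N$ are understood not to occur. The events we use are measurable, since
they can be expressed through minima, over compact sets, of functions that are
continuous in the decisions and measurable in the paths.

\begin{definition}
The \emph{pathwise} and \emph{nonanticipative violation probabilities} of
$y^1\in Y^1$ are
\begin{align*}
\Vpw(y^1)&:=\Pr\{\text{there are no }y^2,\dots,y^{H-1}\text{ with }
(y^1,\dots,y^{H-1})\in\mathcal C(\xxi)\},\\
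\Vna(y^1)&:=\inf\big\{\Pr\{\pi\text{ fails on }\xxi\}:\ \pi\text{ is a policy with
value }y^1\text{ at the root}\big\}.
\end{align*}
\end{definition}

Clearly $\Vpw\le\Vna$. The first quantity lets the recourse see the whole path.
The second is the risk of a decision maker who commits to $y^1$ and then acts as
well as possible without seeing the future.

\subsection{Pathwise case}

Theorem~4 and Corollary~1 of \cite{MBDT} bound the probability of a violation
larger than $\epsilon$ by $B(N,\epsilon,n_1+1)$, where the first-stage dimension
is written $n_0$. The proof optimizes the certificates of each path separately.
It therefore concerns $\Vpw$, and the bound is valid if the ties \eqref{eq:ties}
are omitted or almost surely absent. With the ties, the situation is as follows.

\begin{theorem}[pathwise case]\label{thm:pw}
Let $\kappa=n_1K_2+1$, so that $K_1/2<\kappa\le K_1$.
\begin{enumerate}
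\item[(a)] For $\epsilon,\beta\in(0,1)$, we have
$\Pr\{\Vpw(\hat y_N)>\epsilon\}\le\beta$ whenever
\[
N\ge\frac1\epsilon\,\frac e{e-1}\Big(\ln\frac1\beta+K_1\Big).
\]
\item[(b)] For all $n_1,\dots,n_{H-1}$ and every integer $m\ge1$, there is a
feasible linear problem with these dimensions (and suitable $n_H$ and $q_t$) with
the following properties. Its observations are independent and finitely valued,
the optimal $(\gamma,x^1)$ is unique for every nonempty sample, and
\[
\Pr\{\Vpw(\hat y_N)>\epsilon\}\ge B(N,\epsilon+1/m,\kappa)
\qquad\text{for }N\ge\kappa,\quad0<\epsilon<1/\kappa-1/m .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pw}. Part (a) is the sample size used in
\cite{MBDT}, with $K_1$ in place of $n_1+1$. Letting $m\to\infty$ in (b) shows
that no bound $B(N,\epsilon,d)$ with $d<\kappa$ holds in general. In particular
the bound with $d=n_1+1$ fails for every $H\ge3$.

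\subsection{Nonanticipative case}

Our main upper bound controls $\Vna$.

\begin{theorem}[nonanticipative case]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let
$\epsilon,\beta\in(0,1)$, and assume $q_t\ge2k_t$ for $t=1,\dots,H-2$. If
$N\ge C\Delta/\epsilon$, then
\[
\Pr\{\Vna(\hat y_N)>\epsilon\}\le\beta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since $q_t$ is only an upper bound on
$|\Xi^t|$, the assumption can always be met by increasing $q_t$.

For three stages, \eqref{eq:Delta} reads
\[
\Delta=(n_2+1)\;q_1^{\,n_2/(n_2+1)}\Big(n_1+1+\ln\frac1\beta\Big)^{1/(n_2+1)} .
\]
The power of $q_1$ is that of the birthday problem in which $n_2+1$ people must
share a birthday. Informally, the decision at a node can absorb $n_2$ sampled
constraints, and one more is needed before the node says anything about $x^1$.
With more stages this happens at every level, which produces the products $K_t$.

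If $n_t=n$ and $q_t=q$ for all $t$, the exponent of $q$ in $\Delta$ is
\begin{equation}\label{eq:exponent}
H-2-\frac{1-(n+1)^{2-H}}{n},
\end{equation}
whereas counting variables gives the exponent $H-2$. For $n=1$ and $H=3,4,5$, the
values of \eqref{eq:exponent} are $1/2$, $5/4$ and $17/8$.

\begin{remark}[Unbounded decisions]
Suppose that $X^t=\R_+^{n_t}$, that $f$ and $g$ are bounded whenever $x$ is
restricted to a bounded set, and that the sampled problem always has a unique
optimal $(\gamma,x^1)$, as assumed in \cite{MBDT}. Theorems~\ref{thm:pw}(a)
and~\ref{thm:upper} remain true. Indeed, restricting the decisions to a box can
only increase the violation probabilities of a given $y^1$, and it leaves
$\hat y_N$ unchanged with probability tending to one as the box grows.
\end{remark}

\section{Lower Bounds for Path Sampling Methods}\label{sec:lower}

We now show that a different use of the same paths cannot improve the order in
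Theorem~\ref{thm:upper}, provided the $q_t$ are large enough.

\begin{definition}
A \emph{path sampling method} is a measurable, possibly randomized, rule that
returns a point $\tilde y\in Y^1$. Its input consists of the sets $X^t$, the law
of $\xxi$, independent paths $\xxi_1,\dots,\xxi_N$, and the functions
$f(\cdot,\xxi_i)$ and $g(\cdot,\xxi_i)$, $i=1,\dots,N$.
\end{definition}

Solving $\SwC$ is such a method. Schemes that evaluate the data on recombined or
conditionally sampled paths are not.

\begin{theorem}[lower bound for all path sampling methods]\label{thm:lower}
Assume $q_t\ge2k_t$ for $t\le H-2$, and put
$\omega=\prod_{t=1}^{H-2}(1-n_t/q_t)$. Let $\beta\le1/2$, $\epsilon\le\omega/4$
and
\[
N\le\frac{\omega\,\Delta}{60\,\epsilon}.
\]
For every path sampling method there is a feasible problem on which
$\Pr\{\Vna(\tilde y)>\epsilon\}>\beta$. This problem has independent
observations, zero cost and a single linear equality constraint.
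\end{theorem}

Since $\omega\ge1-\sum_tn_t/q_t$, Theorems~\ref{thm:upper} and~\ref{thm:lower}
combine as follows.

\begin{corollary}[sample complexity]\label{cor:tight}
Let $\epsilon\le1/8$, $\beta\le1/2$ and $\sum_{t=1}^{H-2}k_t/q_t\le1/2$. Consider
the guarantee $\Pr\{\Vna(\tilde y)>\epsilon\}\le\beta$ on all feasible problems
with the given $n_t$ and $q_t$. Solving $\SwC$ provides it when
$N\ge C\Delta/\epsilon$. No path sampling method provides it when
$N\le\Delta/(120\epsilon)$.
\end{corollary}

The proof of Theorem~\ref{thm:lower} starts with a count of coincidences. Suppose
that some of the sampled paths are declared \emph{active}. A node of stage $H-1$
is \emph{full} if at least $k_{H-1}$ active paths pass through it. For
$2\le t\le H-2$, a node of stage $t$ is \emph{full} if at least $k_t$ of its
children are full. Let $Z$ be the number of full nodes of stage $2$.

\begin{lemma}\label{lem:full}
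Let $\xi^1,\dots,\xi^{H-2}$ be independent and uniform on sets of sizes
$q_t\ge2k_t$. Let each of the $N$ paths be active with probability $p\le1/2$,
independently of these observations and of the other paths. If $\beta\le1/2$ and
$Np\le\Delta/30$, then $\Pr\{Z<n_1\}>\beta$.
\end{lemma}

\begin{proof}
Since $1-e^{-2p}\ge p$, the number of active paths is stochastically dominated by
a Poisson variable of mean $2Np$. Adding active paths cannot decrease $Z$, so we
may assume that their number has this Poisson law. Disjoint subtrees are then
independent.

Let $u_{H-1}=2Np/Q$ be the mean number of active paths through a node of stage
$H-1$. For $t\le H-2$, let $u_t$ be the mean number of full children of a node of
stage $t$. Put $\alpha_t=eu_t/k_t$. By a union bound over $k_t$-subsets, a node of
stage $t\ge2$ is full with probability at most
$u_t^{k_t}/k_t!\le\alpha_t^{k_t}$. Hence
$\alpha_t\le(eq_t/k_t)\,\alpha_{t+1}^{k_{t+1}}$, that is,
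\[
\alpha_t^{1/K_{t+1}}\le(eq_t/k_t)^{1/K_{t+1}}\,\alpha_{t+1}^{1/K_{t+2}},
\qquad t=1,\dots,H-2 .
\]
Chaining these inequalities and using $\sum_{t=1}^{H-2}1/K_{t+1}\le1$, we get
\[
\alpha_1^{1/K_2}\le e\cdot\frac{2eNp}{k_{H-1}Q}
\prod_{t=1}^{H-2}\Big(\frac{q_t}{k_t}\Big)^{1/K_{t+1}}
=\frac{2e^2Np}{\Delta}\le\frac12 .
\]
As $K_2\ge2$, it follows that
$u_1\le k_1/(4e)\le0.3\max\{n_1,\ln(1/\beta)\}$.

The variable $Z$ is binomial with $q_1$ trials and mean $u_1\le q_1/2$. If
$n_1\ge\ln(1/\beta)$, Markov's inequality gives $\Pr\{Z<n_1\}\ge0.7>\beta$.
Otherwise
$\Pr\{Z=0\}=(1-u_1/q_1)^{q_1}\ge e^{-2u_1}\ge\beta^{0.6}>\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Put $p=2\epsilon/\omega\le1/2$. The observations are
independent. For $t\le H-2$, $\xi^t$ is uniform on $\{1,\dots,q_t\}$. With
probability $p$ the last observation is uniform on $(0,1]$, and the path is then
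called active. Otherwise $\xi^{H-1}=0$. Let $X^t=[0,1]^{n_t}$ and
\[
P_1(x,\tau)=\sum_{j=1}^{n_1}x_j\tau^{j-1},\qquad
P_t(x,\tau)=\sum_{j=1}^{n_t}x_j\tau^{j}\quad(2\le t\le H-1).
\]
Consider arrays $d$ with an entry $d(v)\in\R^{n_t}$ for each node $v$ of stage
$t\le H-1$. Each path defines the linear form
\[
\Lambda_{\xxi}(d)=\sum_{t=1}^{H-1}P_t\big(d(\xxi^{t-1}),\xi^t\big).
\]
We take $f=0$ and $\Gamma=\{0\}$, so that a policy is an array with coordinates
in $[0,1]$. Each policy $\pi^*$ defines an instance, whose constraint is
\begin{equation}\label{eq:hard}
\xi^{H-1}\Big(\sum_{t=1}^{H-1}P_t(x^t,\xi^t)-\Lambda_{\xxi}(\pi^*)\Big)=0 .
\end{equation}
The function $g$ is the absolute value of the left side, and $x^H$ plays no role.
The policy $\pi^*$ satisfies every path.

\emph{A wrong first-stage decision has large violation.} Let $\pi$ be a policy
that differs from $\pi^*$ at the root. Let $\sigma_t$ be the sum of the first $t$
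terms of $\Lambda_{\xxi}(\pi-\pi^*)$. Then $\sigma_1$ is a nonzero polynomial in
$\xi^1$ of degree less than $n_1$. Given a history with $\sigma_{t-1}\ne0$, the
sum $\sigma_t$ is a polynomial in $\xi^t$ of degree at most $n_t$ with nonzero
constant term. In both cases there are at most $n_t$ roots. So
$\sigma_{H-2}\neq0$ with probability at least $\omega$, and given this, almost
every active path has $\sigma_{H-1}\ne0$. Therefore every first-stage decision
other than $\pi^*(\mathrm{root})$ has $\Vna\ge\omega p=2\epsilon$.

\emph{An invisible direction.} Fix a sample with $Z<n_1$. We construct an array
$d$ with $d(\mathrm{root})\ne0$ and $\Lambda_{\xxi_i}(d)=0$ for every active path
$\xxi_i$.

First let $v$ be a node of stage $t\ge2$ that is not full, and let
$\sigma\in\R$. We claim that $d$ can be chosen on the subtree of $v$ so that
\[
\sigma+\sum_{s=t}^{H-1}P_s\big(d(\xxi_i^{s-1}),\xi_i^s\big)=0
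\quad\text{for every active }\xxi_i\text{ through }v.
\]
If $t=H-1$, let $E$ be the set of last observations of these paths. If $t<H-1$,
let $E$ be the set of values of $\xi^t$ leading to full children of $v$. In both
cases $|E|\le n_t$ and $0\notin E$. We can therefore choose $d(v)$ such that
\[
\sigma+P_t(d(v),\tau)=\sigma\prod_{c\in E}(1-\tau/c)\qquad\text{for all }\tau .
\]
This proves the claim for $t=H-1$. For $t<H-1$, set $d=0$ on the subtrees of the
full children. At every other child $(v,\tau)$ use backward induction, with
$\sigma+P_t(d(v),\tau)$ in place of $\sigma$. The claim follows.

At the root, the set $E$ of values leading to full children has at most $n_1-1$
elements. Choose $d(\mathrm{root})\neq0$ with
$P_1(d(\mathrm{root}),\tau)=\prod_{c\in E}(1-\tau/c)$, and treat the children in
the same way.

\emph{Averaging.} Draw $\pi^*$ uniformly from the cube of policies. Condition on
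the internal randomness of the method and on a sample with $Z<n_1$. The input of
the method depends on $\pi^*$ only through the values $\Lambda_{\xxi_i}(\pi^*)$ on
active paths. Along a line parallel to $d$ the output is therefore constant,
while $\pi^*(\mathrm{root})$ takes each value at most once. By Fubini's theorem,
the output differs from $\pi^*(\mathrm{root})$ for almost every $\pi^*$.

Since $Np\le\Delta/30$, Lemma~\ref{lem:full} shows that the average of
$\Pr\{\Vna(\tilde y)>\epsilon\}$ over $\pi^*$ exceeds $\beta$. So it exceeds
$\beta$ for some $\pi^*$.
\end{proof}

The same proof applies when $f$ and $g$ are known, and the law of $\xxi$ and its
support are not. It suffices to append the number
$\xi^{H-1}\Lambda_{\xxi}(\pi^*)$ to the last observation.

Theorem~\ref{thm:upper} guarantees that a good policy extending $\hat y_N$ exists,
but it does not produce one. This is unavoidable: for producing a policy, counting
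variables gives the right order.

\begin{proposition}[lower bound for complete policies]\label{prop:policy}
Let $\epsilon\le1/3$ and $N\le n_{H-1}Q/(12\epsilon)$. Consider a rule that has
the input of a path sampling method and returns a policy. On some feasible
problem, with probability at least $1/2$, the returned policy has failure
probability larger than $\epsilon$.
\end{proposition}

\begin{proof}
Use the instances \eqref{eq:hard} with $p=3\epsilon$ and a uniform $\pi^*$. With
probability at least $1/2$ there are at most $n_{H-1}Q/2$ active paths. Then at
least half of the nodes $v$ of stage $H-1$ carry fewer than $n_{H-1}$ active paths.

Fix such a node $v$, and let $E$ be the set of last observations of its active
paths. The polynomial $\tau\prod_{c\in E}(1-\tau/c)$ gives an invisible direction
supported on $v$. By the averaging argument above, the returned policy almost
surely differs from $\pi^*$ at $v$. It then fails on almost every active path
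through $v$. Its failure probability is thus at least $p/2>\epsilon$.
\end{proof}

\section{Example: Inventory Management with Integer Demands}\label{sec:inv}

For the method of \cite{MBDT}, the exponents in \eqref{eq:Delta} already occur in
the inventory model used there as a test case. Take unit holding and backlog
costs, no ordering cost, and no binding bounds on cumulative orders. For an
integer $r\ge1$, the orders, inventory levels and total cost are
\[
x^t\in[0,6r],\qquad s^1=0,\qquad s^{t+1}=s^t+x^t-\xi^t,\qquad
f=\sum_{t=1}^{H-1}|s^{t+1}| .
\]
The demands are independent. For $t\le H-2$, $\xi^t$ is uniform on the $q=2r+1$
integers of $[2r,4r]$. The last demand equals $2r$ or $4r$ with probability $p/2$
each, and $3r$ otherwise.

Here $n_t=1$ for $t\le H-1$, so up to absolute constants
\[
\Delta\asymp\big(2+\ln(1/\beta)\big)^{2^{2-H}}\,q^{\,H-3+2^{2-H}} .
\]

\begin{proposition}[lower bound for the inventory problem]\label{prop:inv}
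Put $\delta=2^{2-H}$ and $\omega_H=\frac12(\delta/(3H))^{H-2}$. Let
$\beta\le1/2$, $q\ge2k_1$, $\epsilon\le\omega_H/4$ and $p=2\epsilon/\omega_H$. If
$N\le\omega_H\Delta/(60\epsilon)$, then with probability larger than $\beta$ both
\[
\hat\gamma_N\le\Big(1-\frac{\delta}{H-1}\Big)\CRO
\qquad\text{and}\qquad\Vna(\hat y_N)>\epsilon .
\]
\end{proposition}

\begin{proof}
Write $\xi^t=3r+r\zeta^t$ and $s^t+x^t=3r+r\eta^t$. The cost becomes
$r\sum_t|\eta^t-\zeta^t|$, with $|\zeta^t|\le1$. Every nonanticipative choice of
$\eta^t\in[-1,1]$ gives $|s^t|\le2r$, and hence orders in $[0,6r]$. The choice
$\eta^t=0$ costs at most $r(H-1)$. Against any policy, the choice $\zeta^t=\pm1$
with $\eta^t\zeta^t\le0$ costs at least as much. So $\CRO=r(H-1)$.

Call a path active if $\zeta^{H-1}\ne0$. Let $v$ be a node of stage $t\ge2$ that is
not full. We claim that decisions on its subtree can be chosen so that
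\begin{equation}\label{eq:saving}
\sum_{s=t}^{H-1}|\eta^s-\zeta^s|\le H-t-2^{t-H}
\quad\text{on every sampled path through }v.
\end{equation}
If $t=H-1$, at most one of these paths is active, and $\eta^{t}=1/2$ or
$\eta^t=-1/2$ works. If $t<H-1$, at most one child is full. Take
$\eta^t=\pm2^{t-H}$, with $\eta^t\zeta^t\ge0$ at the full child if there is one.
At that child $|\eta^t-\zeta^t|\le1-2^{t-H}$, and choosing $\eta^s=0$ afterwards
gives \eqref{eq:saving}. At every other child, backward induction bounds the sum by
\[
(1+2^{t-H})+(H-t-1-2^{t+1-H})=H-t-2^{t-H}.
\]
This proves the claim.

By Lemma~\ref{lem:full}, with probability larger than $\beta$ no node of stage $2$
is full. In that case $\eta^1=0$ and \eqref{eq:saving} give
$\hat\gamma_N\le r(H-1-\delta)$, which is the first assertion.

Now fix any policy. For $t\le H-2$, whatever the value of $\eta^t$, at least
$r\delta/H$ of the $2r+1$ values of $\zeta^t$ satisfy
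$|\eta^t-\zeta^t|>1-\delta/H$. Given the past, this event has probability at least
$\delta/(3H)$. At the last step, $|\eta^{H-1}-\zeta^{H-1}|\ge1$ with conditional
probability at least $p/2$. So the cost exceeds $r(H-1-\delta)$ with probability at
least $\omega_Hp=2\epsilon$. This gives the second assertion.
\end{proof}

For five stages and fixed $\beta$, Theorem~\ref{thm:upper} and
Proposition~\ref{prop:inv} show that the method needs $\Theta(q^{17/8}/\epsilon)$
paths on this family when $\epsilon$ is small. Integer demands do restore a
nonanticipative guarantee, but the number of paths must grow with the number of
demand values.

\section{Conclusions}\label{sec:concl}

We have determined how many independent paths enforce nonanticipativity through
coincidences of histories. Under the assumptions of Corollary~\ref{cor:tight}, the
number is $\Delta/\epsilon$ up to absolute constants, and the scenario with
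certificates method is optimal in this sense among path sampling methods. It needs
polynomially fewer paths than are required to learn a policy. The saving is
limited, however: with $n$ variables and $q$ values per stage, the exponent of $q$
drops by less than $1/n$, whatever the horizon. No sample size that depends only on
the dimensions, $\epsilon$ and $\beta$ can control $\Vna$ once $H\ge3$.

Two points are not settled. The constant $C$ given by our proof is large, so
Theorem~\ref{thm:upper} identifies the order of the sample size and not a value for
practical use. Also, for long horizons with little branching, $\omega$ can be small,
and our upper and lower bounds then no longer match.

\appendix

\section{Two auxiliary lemmas}\label{app:aux}

A \emph{sample} is a finite list $S$ of paths. Let $v$ be a node of stage $t$, and
let $z\in Y^1\times\dots\times Y^{t-1}$ specify the decisions at its ancestors.
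Define $F_v(z,S)$ as the set of $y\in Y^t$ such that $(z,y)$ can be completed, on
the descendants of $v$, so as to satisfy all paths of $S$ through $v$.

This set is compact and convex, and it decreases as $S$ grows. For $t\le H-2$,
\begin{equation}\label{eq:rec}
y\in F_v(z,S)\iff F_c((z,y),S)\ne\emptyset\ \text{ for every child }c\text{ of }v.
\end{equation}
When $v$ and $z$ are fixed we write $F(S)$, and $\hat y(S)$ for its lexicographic
minimum if it is nonempty. At the root, $\hat y(\xxi_1,\dots,\xxi_N)=\hat y_N$.

\begin{lemma}\label{lem:helly}
Fix a node $v$ of stage $t$, decisions $z$ and a sample $S$.
\begin{enumerate}
\item[(a)] If $F(S)\ne\emptyset$, some $S_0\subseteq S$ with $|S_0|\le K_t$ has
$\hat y(S_0)=\hat y(S)$.
\item[(b)] If $t\ge2$ and $F(S)=\emptyset$, some $S_0\subseteq S$ with
$|S_0|\le K_t$ has $F(S_0)=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use backward induction on $t$. First,
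\begin{equation}\label{eq:inter}
F(S)=\bigcap\{F(T):T\subseteq S,\ |T|\le K_{t+1}\}.
\end{equation}
For $t=H-1$ this holds by definition. For $t<H-1$ it follows from \eqref{eq:rec}
and from (b) at stage $t+1$.

For (b), Helly's theorem in $\R^{n_t}$ selects at most $n_t+1$ of the sets in
\eqref{eq:inter} with empty intersection. Let $S_0$ be the union of the
corresponding samples $T$.

For (a), add to the finite family in \eqref{eq:inter} the convex set of points
lexicographically smaller than $\hat y(S)$. The enlarged family has empty
intersection, and the ambient dimension is at most $n_t+1$. So at most $n_t+2$
members have empty intersection. The added set is among them, because all the
others contain $\hat y(S)$. Let $S_0$ be the union of the samples $T$ of the
remaining members. Then $F(S_0)$ contains $\hat y(S)$ and no smaller point.
\end{proof}

\begin{lemma}\label{lem:thin}
Fix $v$ and $z$ as above, and let $S$ be a random sample. By independent coin
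tosses, put each path of $S$ into $S'$ with probability $\theta$, and into $S''$
otherwise.
\begin{enumerate}
\item[(a)] For every Borel set $A\subseteq Y^t$,
$\ \theta^{K_t}\Pr\{\hat y(S)\in A\}\le\Pr\{\hat y(S')\in A\cap F(S'')\}$.
\item[(b)] If $t\ge2$, then
$\theta^{K_t}\Pr\{F(S)=\emptyset\}\le\Pr\{F(S')=\emptyset\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $S$ and take $S_0$ from Lemma~\ref{lem:helly}. With probability at
least $\theta^{K_t}$ we have $S_0\subseteq S'$, and so
$F(S)\subseteq F(S')\subseteq F(S_0)$. In case (a) this gives
$\hat y(S')=\hat y(S)\in F(S)\subseteq F(S'')$. In case (b) it gives
$F(S')=\emptyset$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pw}}\label{app:pw}

\emph{Part (a).} Apply Lemma~\ref{lem:thin}(a) at the root, with $\theta=1/e$ and
$A=\{\Vpw>\epsilon\}$. Given the coins and $S'$, the paths of $S''$ are independent
with the law of $\xxi$. So a fixed point of $A$ lies in $F(S'')$ with probability
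at most $(1-\epsilon)^{|S''|}$. Averaging over the coins gives
\[
\Pr\{\hat y_N\in A\}\le e^{K_1}\big(1-(1-1/e)\epsilon\big)^N
\le e^{K_1-(1-1/e)\epsilon N}\le\beta .
\]

\emph{Part (b): the instance.} The observations are independent. The first equals
$0$ with probability $1/\kappa$, and each of $1,\dots,n_1$ with probability
$K_2/\kappa$. For $2\le t\le H-2$, $\xi^t=j_t$ is uniform on $\{1,\dots,n_t+1\}$.
Finally, $\xi^{H-1}=(j_{H-1},b)$ is uniform on
$\{1,\dots,n_{H-1}+1\}\times\{1,\dots,m\}$.

The \emph{type} of a path is $\ell=0$ if $\xi^1=0$, and
$\ell=(\xi^1,j_2,\dots,j_{H-1})$ otherwise. The $\kappa$ types are equally likely,
and $b$ is independent of the type. Let $\mathcal L$ be the set of nonzero types,
and let $w_\ell$, $\ell\in\mathcal L$, be distinct nonnegative integer powers of
$m+1$. For $a\in\mathcal A:=\{0,\dots,m\}^{\mathcal L}$ define
$u(a)\in\mathbb Z_+^{n_1}$ by
\[
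u_i(a)=\sum_{\ell\in\mathcal L:\ \ell_1=i}w_\ell a_\ell .
\]
The map $u$ is injective, by uniqueness of expansions in base $m+1$.

For $t\le H-1$ let $X^t=[0,m\sum_\ell w_\ell]^{n_t}$. The last decision is a
probability vector $\mu$ on $\mathcal A$. Every path has the constraint
$x^1=\sum_a\mu_au(a)$ and the cost
\begin{equation}\label{eq:cost}
\sum_a\mu_a\|u(a)\|^2=\|x^1\|^2+\sum_a\mu_a\|u(a)-x^1\|^2 ,
\end{equation}
where the identity uses the constraint. A path of type $0$ has the additional cost
$b/(2m)$.

On a path of type $\ell\in\mathcal L$, a stock is split repeatedly. Put
$s^1=x^1_{\xi^1}$. For $2\le t\le H-1$, let $s^t$ be entry $j_t$ of the vector
$(x^t_1,\dots,x^t_{n_t},\,s^{t-1}-\sum_jx^t_j)$. The additional constraints are
\[
\sum_jx^t_j\le s^{t-1}\quad(2\le t\le H-1),\qquad s^{H-1}\ge w_\ell b,\qquad
\mu_a=0\ \text{ if }a_\ell<b .
\]
Costs and constraints are linear in the decisions. The upper bounds in $X^t$ are
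inessential. Slack variables and copies of earlier variables put the problem in the
standard linear form of \cite{MBDT} without changing $n_1$.

\emph{The sampled solution.} Let $\bar b_\ell$ be the largest $b$ observed with type
$\ell$, or $0$ if that type is absent. Put $\bar a=(\bar b_\ell)_{\ell\in\mathcal L}$.
By \eqref{eq:ties}, the paths through a node split its stock into the same
nonnegative parts. Summing the requirements $w_\ell\bar b_\ell$ up the tree, we see
that feasibility forces $x^1\ge u(\bar a)\ge0$. By \eqref{eq:cost}, it also forces
$\gamma\ge\|x^1\|^2+\bar b_0/(2m)$.

Both bounds are attained by concentrating $\mu$ on $\bar a$ and giving each subtree
exactly the sum of its requirements. The unique optimum is therefore
\[
\hat x^1_N=u(\bar a),\qquad\hat\gamma_N=\|u(\bar a)\|^2+\bar b_0/(2m).
\]
The same choice with all $\bar b_\ell=m$ shows that the robust problem is feasible.

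\emph{Its violation.} Take a new path of type $\ell$ with $b>\bar b_\ell$. If
$\ell=0$, its cost exceeds $\hat\gamma_N$ by \eqref{eq:cost}. If $\ell\ne0$, any
admissible $\mu$ is supported on vectors $a\ne\bar a$. These satisfy
$\|u(a)-u(\bar a)\|\ge1$, so the cost is at least
$\|u(\bar a)\|^2+1>\hat\gamma_N$. Summing over all $\kappa$ types,
\[
\Vpw(\hat y_N)\ge\frac1\kappa\sum_\ell\Big(1-\frac{\bar b_\ell}m\Big).
\]

Generate $b$ as $\lceil mU\rceil$, with $U$ uniform on $(0,1)$. Let $\bar U_\ell$ be
the largest $U$ of type $\ell$, or $0$ if there is none, and put
$G_\ell=(1-\bar U_\ell)/\kappa$. Then $\Vpw(\hat y_N)\ge\sum_\ell G_\ell-1/m$, and
\[
\Pr\{G_\ell>c_\ell\text{ for all }\ell\}=\Big(1-\sum_\ell c_\ell\Big)^N
\qquad(0\le c_\ell<1/\kappa).
\]
The first $\kappa$ spacings $D_\ell$ of $N$ independent uniform points in $[0,1]$
satisfy the same identity. Hence $(G_\ell)_\ell$ has the law of
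$(\min\{D_\ell,1/\kappa\})_\ell$.

For $\epsilon'=\epsilon+1/m<1/\kappa$, the sum of these minima exceeds $\epsilon'$
if and only if $\sum_\ell D_\ell>\epsilon'$. This says that fewer than $\kappa$ of
the points lie in $[0,\epsilon']$, which has probability $B(N,\epsilon',\kappa)$.
\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $S_\lambda$ be a sample of independent paths whose size is Poisson with mean
$\lambda>0$. Fix a node $v$ of stage $t$, ancestor decisions $z$ and a point
$y\in Y^t$. Let $\nu_v(z,y)$ be the infimum of
\[
\Pr\{\xxi\text{ passes through }v\text{ and }\pi\text{ fails on }\xxi\}
\]
over the policies $\pi$ with values $z$ at the ancestors of $v$ and $y$ at $v$. Put
$\nu_v^*(z)=\inf_y\nu_v(z,y)$ and
\[
\Phi_v(z,y,\lambda)=-\ln\Pr\{y\in F_v(z,S_\lambda)\},\qquad
\phi_v(z,\lambda)=-\ln\Pr\{F_v(z,S_\lambda)\ne\emptyset\}.
\]
Both are finite, since $S_\lambda$ is empty with positive probability. At the root,
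$\nu_v(y)=\Vna(y)$.

Distinct children have separate decisions, and the parts of $S_\lambda$ passing
through them are independent. So for $t\le H-2$, using \eqref{eq:rec} and summing
over the children $c$ of $v$,
\begin{equation}\label{eq:add}
\nu_v(z,y)=\sum_c\nu_c^*((z,y)),\qquad
\Phi_v(z,y,\lambda)=\sum_c\phi_c((z,y),\lambda).
\end{equation}

Define
\[
\theta_t=\frac12\Big(\frac34\Big)^{H-1-t},\qquad
a_t=\frac{1+\theta_t\ln(1/\theta_t)}{1-\theta_t},
\]
and
\[
W_{H-1}=2k_{H-1},\qquad
W_t=a_{t+1}W_{t+1}\,q_t^{1-1/K_{t+1}}
\Big(\frac{16k_t}{\theta_{t+1}}\Big)^{1/K_{t+1}}\quad(t\le H-2).
\]
The next lemma says that decisions which are likely to be feasible for a random
sample can be completed to a policy that rarely fails.

\begin{lemma}\label{lem:key}
Assume $q_t\ge2k_t$ for all $t\le H-2$. For every node $v$ of stage $t$ and all
$z$, $y$ and $\lambda>0$,
\begin{equation}\label{eq:I}
\lambda\,\nu_v(z,y)\le W_t\Big(1+\frac{\theta_t}{k_tK_{t+1}}\,\Phi_v(z,y,\lambda)\Big).
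\end{equation}
If $t\ge2$, then also
\begin{equation}\label{eq:II}
\lambda\,\nu_v^*(z)\le a_tW_t\Big(\big(4\phi_v(z,\lambda)\big)^{1/K_t}
+\frac{\theta_t}{K_t}\,\phi_v(z,\lambda)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction. At stage $H-1$, the number of sampled paths through $v$
on which $(z,y)$ fails is Poisson with mean $\lambda\nu_v(z,y)$. Thus
$\Phi_v=\lambda\nu_v$, and \eqref{eq:I} holds because
$W_{H-1}\theta_{H-1}=k_{H-1}$.

\emph{From \eqref{eq:I} to \eqref{eq:II} at a stage $t\ge2$.} Drop $v$, $z$ and the
index $t$, and note that $k_tK_{t+1}=K$. Apply Lemma~\ref{lem:thin}(a) to
$S_\lambda$ with $A=Y^t$. The samples $S'$ and $S''$ are independent, and $S''$ has
the law of $S_{(1-\theta)\lambda}$. Hence
$\theta^Ke^{-\phi(\lambda)}\le\sup_ye^{-\Phi(y,(1-\theta)\lambda)}$, that is,
\[
\inf_y\Phi(y,(1-\theta)\lambda)\le\phi(\lambda)+K\ln(1/\theta).
\]
Use \eqref{eq:I} with $(1-\theta)\lambda$ in place of $\lambda$, and take the infimum
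over $y$. This gives
$(1-\theta)\lambda\nu^*\le W(1+\theta\ln(1/\theta)+\theta\phi(\lambda)/K)$, and so
\begin{equation}\label{eq:affine}
\lambda\nu^*\le aW\big(1+\theta\phi(\lambda)/K\big)\qquad\text{for all }\lambda>0.
\end{equation}
If $\phi(\lambda)\ge1/4$, this implies \eqref{eq:II}.

Otherwise take any $s\in(0,1)$ with $s^K>2\phi(\lambda)$. Retaining each path of
$S_{\lambda/s}$ with probability $s$ gives a copy of $S_\lambda$. By
Lemma~\ref{lem:thin}(b),
\[
\Pr\{F(S_{\lambda/s})=\emptyset\}\le s^{-K}\big(1-e^{-\phi(\lambda)}\big)\le\tfrac12 .
\]
So $\phi(\lambda/s)\le\ln2$. Now \eqref{eq:affine} at $\lambda/s$ yields
\[
\lambda\nu^*\le s\,aW\big(1+(\ln2)/K\big)\le s\,aW\,2^{1/K}.
\]
Letting $s$ decrease to $(2\phi(\lambda))^{1/K}$ proves \eqref{eq:II}.

\emph{From \eqref{eq:II} at stage $t+1$ to \eqref{eq:I} at stage $t$.} Let
$K,\theta,a,W$ now refer to stage $t+1$, and put $q=q_t$, $k=k_t$ and
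$\Phi=\Phi_v(z,y,\lambda)$. Sum \eqref{eq:II} over the at most $q$ children of $v$.
By \eqref{eq:add} and H\"older's inequality,
\[
\lambda\nu_v(z,y)\le aW\Big(q^{1-1/K}(4\Phi)^{1/K}+\frac{\theta\Phi}K\Big).
\]
Let $D=q^{1-1/K}(16k/\theta)^{1/K}$. Then $W_t=aWD$, and $D\ge2k$ because $q\ge2k$.
Since $x^{1/K}\le1+x/K$ for $x\ge0$,
\[
q^{1-1/K}(4\Phi)^{1/K}=D\Big(\frac{\theta\Phi}{4k}\Big)^{1/K}
\le D\Big(1+\frac{\theta\Phi}{4kK}\Big).
\]
Moreover $\theta\Phi/K\le D\,\theta\Phi/(2kK)$. Adding the two bounds, we obtain
\[
\lambda\nu_v(z,y)\le W_t\Big(1+\frac{3\theta}{4}\,\frac{\Phi}{kK}\Big).
\]
This is \eqref{eq:I}, because $\theta_t=\frac34\theta_{t+1}$.
\end{proof}

We can now prove the theorem. By definition,
\[
W_1=2\Delta\prod_{t=2}^{H-1}a_t\,(16/\theta_t)^{1/K_t}.
\]
Put $\vartheta_j=\frac12(\frac34)^j$. Since $K_t\ge2^{H-t}$, the logarithm of the
product is at most
\[
\sum_{j\ge0}\Big(\vartheta_j\ln\frac1{\vartheta_j}-\ln(1-\vartheta_j)
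+2^{-j-1}\ln\frac{16}{\vartheta_j}\Big)<\infty .
\]
Hence $W_1\le C_0\Delta$ for an absolute constant $C_0\ge2$. We take $C=24C_0$.

Let $N\ge C\Delta/\epsilon$, and put $\lambda=N/8$, $L=k_1K_2$ and
$A=\{\Vna>\epsilon\}$. Then $L\ge K_1+\ln(1/\beta)$. Also $\Delta\ge L$, because
$q_t\ge k_t$, and so $N\ge32L$.

Fix $y\in A$. We have $\lambda\Vna(y)\ge3W_1$. Since $\theta_1\le1/2$, inequality
\eqref{eq:I} at the root gives $\Pr\{y\in F(S_\lambda)\}\le e^{-4L}$.

Let $T$ consist of a fixed number $m\ge N/4$ of independent paths. By Markov's
inequality, $|S_\lambda|\le m$ with probability at least $1/2$. The probability that
$y$ is feasible does not increase with the sample size. Therefore
\begin{equation}\label{eq:fixed}
\Pr\{y\in F(T)\}\le2e^{-4L}\qquad\text{for every }y\in A.
\end{equation}

Finally, apply Lemma~\ref{lem:thin}(a) at the root to the $N$ sampled paths, with
$\theta=1/2$. By Hoeffding's inequality,
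$\Pr\{|S''|<N/4\}\le e^{-N/8}\le e^{-4L}$. When $|S''|\ge N/4$, condition on the coins
and on $S'$, and use \eqref{eq:fixed} with $T=S''$ and $y=\hat y(S')$ if this point
lies in $A$. We conclude that
\[
\Pr\{\Vna(\hat y_N)>\epsilon\}\le2^{K_1}\cdot3e^{-4L}
\le3\cdot2^{K_1}e^{-4K_1}\beta^4\le\beta .
\]
\qed

\end{document}
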